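# Rank Collapse under Sharp Attention Takes Polynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long tokens keep their rank in a deep, randomly initialized transformer with sharp attention. We work at infinite width, with one acausal head, bias-free MLPs, post-normalization and $n$ orthonormal input tokens. For hard attention, the results also cover the pre-normalized architecture of Cowsik et al. at its fixed token norm. In the ordered phase, where the angle Lyapunov exponent is negative, we prove that if the logits have standard deviation at least $(\log n)^2$, then the effective rank falls from $n^{1-o(1)}$ to a power of $\log n$ at depth $n^{\theta+o(1)}$. The exponent is
$$\theta=\sum_{k\ge1}\frac{1-p_k}{1+p_k},$$
where $p_k$ is the cosine between two initially orthogonal tokens that have attended to a common key in $k$ consecutive layers. It diverges logarithmically at the edge of chaos. The collapse breaks permutation symmetry: the tokens coalesce into tight clusters that remain nearly orthogonal on average. The lower bound on depth holds whenever the logit scale is much larger than $\sqrt{\log n}$. When that scale exceeds a sufficiently large power of $\log n$, all tokens collapse to one point at depth $n^{\theta+o(1)}$.

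## 1 Introduction and Related Work

A deep transformer can distinguish its tokens only while their representations remain distinct. Attention tends to destroy this distinction, a phenomenon known as rank collapse (Dong et al., 2021; Noci et al., 2022). One remedy is to sharpen attention as the context length $n$ grows, so that it selects tokens and no longer averages them. How much depth does this buy? Here we give the exact exponent of $n$ for infinitely wide, single-head transformers with bias-free MLPs and orthonormal inputs.

Our starting point is the theory of Cowsik et al. (2024), which carries the order-chaos transition of random MLPs (Poole et al., 2016; Schoenholz et al., 2017) over to transformers. That theory assumes that the tokens form a regular simplex and that the softmax denominator concentrates. It yields an angle exponent $\lambda_a$ whose sign decides whether the collapsed state attracts or repels. Its authors also observe that large logits preserve the rank of orthogonal tokens through one layer. In the ordered phase $\lambda_a<0$ these two effects compete, and neither assumption is available to decide the outcome.

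We follow the full random $n\times n$ matrix of cosines. Under sharp attention each token essentially copies one key. Two tokens with cosine $c$ copy the same key with probability about $n^{-(1-c)/(1+c)}$. Doing so brings them closer, which makes the next coincidence more likely. In the ordered phase an infinite run of coincidences has only a polynomially small probability, and it fuses the pair permanently. For logits of scale at least $(\log n)^2$, we prove that these rare runs determine the collapse depth. The main difficulty is to exclude every faster, collective route over polynomially many layers, although the keys, the queries and their correlations are all produced by earlier selections.

Among related results on transformers, the closest is that of Giorlandino and Goldt (2025). They use the random energy model to locate the onset of sharp attention at logit scale $\sqrt{\log n}$, within the simplex ansatz. In the sharp limit their attention map leaves the cosine unchanged, so orthogonal tokens would stay orthogonal. Chen et al. (2025) find a critical logarithmic scaling for one layer with deterministic weights. Koubbi et al. (2026) note a drift of order $1/n$ for a simplex under sharp attention in a continuous-depth model without MLPs. Fedorov et al. (2026), Agazzi et al. (2026) and Scardala et al. (2026) prove clustering criteria for continuous-depth stochastic models. Metastable and condensed states of other attention dynamics appear in Geshkovski et al. (2024) and Gao et al. (2026). None of these works gives the collapse exponent obtained here.

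Two ideas come from elsewhere. The one-step exponent $(1-c)/(1+c)$ for independent keys is known from the noise stability of plurality and from locality-sensitive hashing (Khot et al., 2007; Andoni et al., 2015). Long disordered transients despite linear stability are known in coupled map lattices (Crutchfield and Kaneko, 1988; Politi et al., 1993).

In Sec. 2 we define the model. In Sec. 3 we state the theorem and four estimates for a single layer, which are proved in the appendices. Sec. 4 proves the lower bound on the collapse depth, and Sec. 5 proves the matching upper bound.

## 2 Setup

We use the random blocks of Cowsik et al. (2024). Attention has one head and logits $(QX_i)\cdot(KX_j)/\sqrt d$. The entries of $Q,K$ have variance $\sigma/d$, and those of the value matrix have variance $1/d$. The MLP is a bias-free tanh network. All weights are independent centered Gaussians. One layer applies
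$$X\mapsto\operatorname{Norm}(\tilde\alpha_AX+\alpha_A\operatorname{ATT}(X)),\qquad X\mapsto\operatorname{Norm}(\tilde\alpha_MX+\alpha_M\operatorname{MLP}(X)),$$
where $0<\alpha<1$ and $\tilde\alpha^2=1-\alpha^2$ in each block, and Norm rescales each token to length $\sqrt d$.

We first let $d\to\infty$ at fixed $n$ and depth. The logits become Gaussian by the central limit theorem, and the remaining inner products obey the law of large numbers (see Hron et al., 2020). The cosine matrix $C$ then follows the Markov chain below, which is the object of all our results.

Represent $C$ by unit vectors $x_1,\dots,x_n$. Draw jointly Gaussian centered vectors $g_i$ in their span with $\mathbb E\,g_ig_k^{\mathsf T}=C_{ik}I$. Put $Z_{ij}=g_i\cdot x_j$, which we call the logits of row $i$, and
$$a(g)=\frac{\sum_jx_je^{\sigma g\cdot x_j}}{\sum_je^{\sigma g\cdot x_j}},\qquad \nu(g)^2=1-w+w|a(g)|^2,$$
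where $w=\alpha_A^2$. With $a_i=a(g_i)$ and $\nu_i=\nu(g_i)$, the next state is
$$y_i=\nu_i^{-1}\big(\sqrt{1-w}\,x_i,\ \sqrt w\,a_i\big),\qquad C'_{ik}=H(y_i\cdot y_k).\tag{1}$$
Here $H$ is the cosine map of the residual MLP block. We allow $\sigma=\sigma(n)$ to be infinite, in which case $a(g)$ is the maximizing token.

**Assumption 2.1.** We have $C(0)=I$ and $0<w<1$. The map $H(c)=\sum_{r\ge1}h_rc^r$ has $h_r\ge0$, $h_1<1$, $H(1)=1$ and $H''(1)<\infty$.

Independent Gaussian embeddings give $C(0)=I$. The conditions on $H$ follow from the Hermite expansion of tanh. All entries of $C$ remain nonnegative under (1).

The original architecture normalizes before each block. At $\sigma=\infty$ every attention output has unit length, so all its tokens share one deterministic norm. If that norm starts at its fixed point, the cosines again follow (1), with a different $w$ and $H$ satisfying Assumption 2.1.

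We measure rank by $\operatorname{rk}C=(\operatorname{tr}C)^2/\operatorname{tr}C^2$.

## 3 Theory of collapse under sharp attention

### 3.1 Evolution of a Pair

Two tokens that copy the same key change their cosine by the map
$$G(c)=H\big(w+(1-w)c\big).$$
The angle exponent is $\lambda_a=\log G'(1)$. For any two tokens, with cosine $c$ and distance $\Delta=|x_i-x_k|$,
$$y_i\cdot y_k\le w+(1-w)c,\qquad\text{hence}\quad c'\le G(c),\tag{2}$$
$$\Delta'\le(\nu_i\nu_k)^{-1/2}\Big(e^{\lambda_a/2}\Delta+\sqrt{H'(1)}\,|a_i-a_k|\Big).\tag{3}$$
For (2), apply Cauchy–Schwarz and note that $((1-w)c+w|a|^2)/\nu^2$ increases with $|a|\le1$. For (3), use $1-H(z)\le H'(1)(1-z)$ and $\big|u/|u|-v/|v|\big|^2\le|u-v|^2/(|u||v|)$.

### 3.2 The Collapse Exponent

Define
$$p_0=0,\quad p_{k+1}=G(p_k),\qquad\psi(c)=\frac{1-c}{1+c},\qquad\theta=\sum_{k\ge1}\psi(p_k).$$
Put $s_k=1-p_k>0$. If $\lambda_a<0$, then $s_k\le e^{k\lambda_a}$. If $\lambda_a\ge0$, then $s_{k+1}\ge s_k(1-G''(1)s_k/2)$, which forces $\sum s_k=\infty$. Thus $\theta$ is finite exactly in the ordered phase.

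**Theorem 3.1.** Under Assumption 2.1 there is a constant $A=A(w,H)$ such that, for every $\varepsilon>0$, each statement below holds with probability tending to one as $n\to\infty$.

1. Suppose $\sigma/\sqrt{\log n}\to\infty$, and fix a finite $\theta'<\theta$. At every depth $t\le n^{\theta'}$, the mean cosine is at most $n^{-1+\varepsilon}$ and $\operatorname{rk}C(t)\ge n^{1-\varepsilon}$.
2. Suppose $\lambda_a<0$ and $\sigma\ge(\log n)^2$. At some depth $t\le n^{\theta+\varepsilon}$, the tokens form at most $(\log n)^A$ clusters of diameter at most $n^{-49}$. For each fixed $s\in(0,1)$, at some earlier depth they form $N=(1+o(1))n^s$ such clusters, whose representatives have mean cosine at most $N^{-1+\varepsilon}$.
3. Suppose $\lambda_a<0$ and $\sigma\ge(\log n)^A$. The set of all tokens has diameter at most $n^{-49}$ at every depth $t\ge n^{\theta+\varepsilon}$, and this diameter tends to zero as $t\to\infty$.

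A configuration of $N$ such clusters has effective rank at most $(1+o(1))N$. So if $T_n$ is the first depth at which $\operatorname{rk}C\le\sqrt n$, then for $\lambda_a<0$ and $\sigma\ge(\log n)^2$,
$$\frac{\log T_n}{\log n}\longrightarrow\theta\quad\text{in probability}.$$

As the hyperparameters of the tanh model approach a point on the edge of chaos from the ordered side,
$$\theta\sim\frac{\log(1/|\lambda_a|)}{G''(1)}.$$
Indeed, the terms with $s_k$ above any fixed threshold contribute $O(1)$. As $s_k,\lambda_a\to0$, Taylor expansion gives $s_k-s_{k+1}=(1+o(1))s_k(|\lambda_a|+G''(1)s_k/2)$. The remaining terms therefore form a Riemann sum for $\int_0 ds/(2|\lambda_a|+G''(1)s)$.

### 3.3 Evolution Under Attention

Fix
$$0<\eta\le\tfrac14\min(w,1-w),\qquad0<b\le\eta/100,\qquad0<\delta<\tfrac12,$$
and an integer $q\ge2$. Write
$$\ell=\log n,\qquad\tau=\lceil\ell^3\rceil,\qquad N_*=\ell^D.$$
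We choose $D$ last. It is so large that, for $N\ge N_*$, each power of $\ell$ below whose exponent does not depend on $D$ is $o(N^{b/10})$ and $o(N^{\eta/(10q)})$. Implied constants depend only on $w,H,\eta,b,\delta,q$.

A *grouping* partitions the tokens into $N$ groups of diameter at most $n^{-49}$, each with one representative. Let $R$ be the set of representatives, and put
$$m_i=\sum_{k\in R}C_{ik},\qquad S=\sum_{i\in R}m_i.$$
Two distinct representatives are *close* if their cosine exceeds $1-\eta$. Let $Y$ count the ordered close pairs, and call their members *crowded*. The state is *sparse* if
$$S\le N^{1+b}\quad\text{and at most }N^{1-b/2}\text{ representatives are crowded}.$$
We use two regimes.

- **Regime I:** all groups are singletons, and $\sigma/\sqrt\ell\to\infty$.
- **Regime II:** $N\ge N_*$ and $\sigma\ge\ell^2$.

All estimates in this section are conditional on the current state and uniform over it. In a given row, $j\in R$ *wins* if its logit is the largest among representatives, and $P_j$ is the total attention weight of its group.

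**Lemma 3.2.** In a sparse state, in either regime:

(a) For every $j\in R$, both $\mathbb P(j\text{ wins})$ and $\mathbb E[P_j/\nu]$ are at most $(1+o(1))/N$. Also $\mathbb E(1-|a|)=o(1)$.

(b) Standard Gaussian vectors $g,g'$ with correlation $c\in[0,1]$ satisfy $\mathbb E\,a(g)\cdot a(g')\lesssim N^{-\psi(c)+7b}$.

The constant $1+o(1)$ in (a) matters, because the MLP may contract small cosines only slightly.

In Regime II, a row is *locked on $j$* if $j$ is uncrowded and wins by a margin of at least $100/\ell$. Throughout, we discard the event that two logits in the same row and group differ by more than $n^{-40}$. It has probability at most $e^{-n}$ and affects none of the estimates. A row locked on $j$ then has $|a-x_j|=O(n^{-49})$. Two rows locked on the same $j$ therefore satisfy
$$c'=G(c)+O(n^{-49}).\tag{4}$$

**Lemma 3.3.** In a sparse state in Regime II:

(a) A row is locked with probability $1-O(\ell^{-1/2})$. Two rows are locked on distinct $j,l$ with $C_{jl}\ge1/2$ with probability $O(N^{-\eta/3})$.

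(b) Two rows with correlation $c$ are locked on the same representative with probability $\gtrsim N^{-\psi(c)}e^{-3\sqrt{\psi(c)\log N}}$.

(c) The expected number of representatives whose row is locked on the same key as that of another representative is $\gtrsim N^{1-3b}$.

### 3.4 Evolution Under a Full Layer

Put $z_0=1-(1-w)\eta$, $\kappa=H(z_0)/z_0<1$ and $\kappa_1=(1+\kappa)/2$. By (2) and convexity, a pair with $c\le1-\eta$ satisfies
$$c'\le\kappa\,y_i\cdot y_k\le\kappa\Big(c+\frac w{1-w}a_i\cdot a_k\Big).\tag{5}$$
Call the step a *hit* for this pair if $a_i\cdot a_k>(1-w)(1-\kappa)\delta/2$. In a sparse state, (5) and Lemma 3.2(b) give
$$\mathbb P(\text{hit})\lesssim N^{-\psi(c)+7b}\le N^{-\eta/3},\qquad c'\le\kappa_1\max(c,\delta)\ \text{ if there is no hit}.\tag{6}$$

Let $S'$ be the next value of $S$ with $R$ held fixed. Let $B$ count the ordered pairs that become close in this step. We write $\|\cdot\|_q$ for the $L^q$ norm.

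**Lemma 3.4.** In a sparse state, in either regime:

(a) $\|S'\|_q\le\kappa_1S+\ell^{4q}(N+Y)$.

(b) $\|B\|_q\lesssim N^{-\eta/(3q)}S$. With probability at least $1-e^{-N^b}$, the newly close pairs involve only $O(N^{1-b})$ representatives.

### 3.5 Stability of Fused Pairs

A near tie between two keys can pull nearby tokens apart. The last estimate shows that such ties do not overcome the contraction. It does not require sparsity.

**Lemma 3.5.** Let $\lambda_a<0$. Partition the tokens into blocks whose diameters sum to at most $1/\ell$. Let $\gamma\ge1/n$ satisfy $\sigma\gamma\ge50\ell$. Suppose that, with probability $1-O(\ell^{-1/2})$, the top logit of a row exceeds all logits outside its block by $\gamma$. Then any two tokens at distance $\Delta\le\gamma/(4\ell)$ satisfy
$$\mathbb E(\Delta')^{1/4}\le(e^{\lambda_a/8}+o(1))\Delta^{1/4}.$$

Fix $n^{-1}\le\Delta_0\le\gamma/(4\ell)$, and stop the chain no later than the first time these hypotheses fail. Optional stopping gives two consequences.

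- **Persistence.** A pair at distance at most $n^{-100}$ later exceeds distance $n^{-50}$ with probability at most $n^{-12}$.
- **Capture.** For a pair at distance at most $10^{-4}\Delta_0$, with probability at least $1/2$, within $O(\ell)$ layers either its distance is at most $n^{-100}$ or the chain is stopped.

For capture, the probability of leaving $(n^{-100},\Delta_0]$ upward is at most $1/10$. The probability of staying there unstopped for $r$ layers is at most $n^{25}e^{r\lambda_a/9}$.

By Lemma 3.3(a), the hypotheses hold in sparse states of Regime II, with the groups as blocks, $\gamma=50/\ell$ and $\Delta_0=\ell^{-2}$.

## 4 Rank survives for polynomially many layers

We prove part 1 of Theorem 3.1, in Regime I.

Since $\psi(p_0)=1$, continuity lets us choose $k$, $\varepsilon_1>0$ and $0<\delta<\min(p_1,1/2)$ so that the increasing sequence $r_0=\delta$, $r_{j+1}=G(r_j)$ satisfies
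$$\sum_{j=0}^k\psi(r_j)\ge1+\theta'+\varepsilon_1.$$
Choose $\eta\le1-r_k$, then $b<\min(\varepsilon,\varepsilon_1/(16(k+1)))$, and then $q$ with $bq>\theta'+1$.

*Mark* a pair permanently when it first becomes close. Let $\zeta$ be the first depth at which $S>n^{1+b}$ or more than $n^{1-b/2}$ ordered pairs are marked. Before $\zeta$ the state is sparse and $Y\le n$. Put $T=\lfloor n^{\theta'}\rfloor$.

**The total cosine stays small.** Lemma 3.4(a) and induction give $\|S_t\mathbf 1_{t\le\zeta}\|_q\lesssim\ell^{4q}n$. The probability that $S_t>n^{1+b}$ for some $t\le T\wedge\zeta$ is thus $O(T\ell^{4q^2}n^{-bq})=o(1)$.

**Few pairs are marked.** Suppose a given pair is first marked at depth $t'\le T\wedge\zeta$. Let $t$ be the last earlier depth at which its cosine is at most $\delta$. We take a union bound over $t$.

If $t'-t>\tau$, the cosine stays in $(\delta,1-\eta]$ for $\tau$ layers. By (6), a bounded run of steps without hits brings it below $\delta$, and each such run has conditional probability $1-o(1)$. This case has probability $e^{-\Omega(\tau)}$.

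Suppose instead that $t'-t\le\tau$. For each $j\le k$, consider the first step after $t$ that takes the cosine above $r_j$. By (6), this step is a hit from a cosine at most $r_j$. By (2), it ends at a cosine at most $r_{j+1}$, so these $k+1$ steps are distinct. Summing over their times bounds the probability by
$$O(\tau^{k+1})\prod_{j=0}^kn^{-\psi(r_j)+7b}\le n^{-1-\theta'-\varepsilon_1/2}.$$

The expected number of pairs marked by depth $T\wedge\zeta$ is therefore $O(n^{1-\varepsilon_1/2})=o(n^{1-b/2})$. Hence $\mathbb P(\zeta\le T)\to0$. The mean cosine is $S/n^2$, and $\operatorname{rk}C\ge n^2/S$. This proves part 1. ∎

## 5 Coalescence determines the collapse depth

Assume $\lambda_a<0$ and $\sigma\ge\ell^2$. Fix admissible $\eta,b,\delta$, and choose $q$ with $bq/2\ge\theta+4$.

Start with singleton groups. After each layer, while two tokens in different groups are within distance $n^{-100}$, unite their groups, keep one of the two representatives, and record that pair of tokens as a *link*. This is only bookkeeping and does not alter the chain. There are fewer than $n$ links, and they connect each group. As long as every link has length at most $n^{-50}$, we therefore have a grouping.

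The *age* of a close pair is the number of layers since it last became close. Define
$$W=S+2\ell^{4q}\sum_{\text{ordered close pairs}}(\tau-\text{age}).$$
Let $\zeta$ now be the first depth at which $N<N_*$ or one of four *failures* occurs:

- a link is longer than $n^{-50}$;
- a close pair reaches age $\tau$;
- more than $N^{1-b/2}$ representatives are crowded;
- $W>N^{1+b}$.

Before $\zeta$ the state is sparse and in Regime II. By (2), two tokens that are about to be linked already have cosine $1-o(1)$, so their representatives are close. Consequently
$$N_{t+1}\ge N_t(1-N_t^{-b/2})\qquad(t<\zeta).\tag{7}$$

### 5.1 Groups Merge at the Predicted Rate

Let $\tilde N_t=N_t\mathbf 1_{t<\zeta}$. Condition on the history up to a depth $t<\zeta$, and write $N=N_t$. By Lemma 3.3(c) and (4), the next layer gives an expected number $\gtrsim N^{1-3b}$ of representatives a partner at cosine at least $p_1-O(n^{-49})$.

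Follow one such pair, and require its rows to lock on a common key in each of the next $O(\log\ell)$ layers. Since $G$ is an increasing contraction, its successive cosines are at least $p_k-O(n^{-49})$. Its distance thus falls below $10^{-4}\ell^{-2}$, and capture applies.

We have $\sum_k\sqrt{\psi(p_k)}<\infty$. By Lemma 3.3(b), the probability that by depth $t+\tau$ either the pair lies in one group or $\zeta$ has occurred is at least
$$\ell^{-O(1)}N^{-\theta}e^{-O(\sqrt{\log N})}\ge N^{-\theta-b}.$$
The number of groups falls by at least half the number of groups that take part in unions. Therefore
$$\mathbb E[\tilde N_t-\tilde N_{t+\tau}\mid\mathcal F_t]\ge N^{1-\theta-5b}.$$
For $r>0$ and $0\le N'\le N$, we have $N^r-(N')^r\ge\min(1,r)N^{r-1}(N-N')$. So $\tilde N^{\theta+5b}$ loses at least a constant in expectation every $\tau$ layers until $\zeta$. It follows that
$$\mathbb E[\zeta-t\mid\mathcal F_t]\lesssim\tau N_t^{\theta+5b}\qquad(t<\zeta).\tag{8}$$
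This also holds when $t$ is a stopping time.

### 5.2 Failures Are Unlikely

By (8), $\mathbb E\zeta$ is polynomial in $n$. We may therefore exclude any event whose conditional probability is $n^{-\omega(1)}$ per layer.

**Links.** By persistence, a link becomes too long with probability at most $n^{-11}$.

**Ages.** Consider a close pair. By Lemma 3.3(a), with probability $1-O(\ell^{-1/2})$ its rows lock either on the same key or on keys with cosine below $1/2$. In the second case $c'\le1-w/2+o(1)$, and the pair ceases to be close. If the first case occurs $O(\log\ell)$ times in a row, capture applies.

Thus within $O(\ell)$ layers, with probability at least $1/3$, either $\zeta$ occurs or the pair ceases to be a close pair of representatives. It reaches age $\tau$ with probability $e^{-\Omega(\ell^2)}$.

**Crowding.** If all ages are below $\tau$, every crowded representative belonged to a newly close pair in one of the last $\tau$ steps. By (7), $N$ changes by a factor $1+o(1)$ over those steps. Lemma 3.4(b) then bounds the number of crowded representatives by $O(\tau N^{1-b})<N^{1-b/2}$.

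**The potential $W$.** In one step, the weight $\tau-\text{age}$ of each existing close pair falls by at least one. Uniting groups can only decrease $W$. Lemma 3.4 therefore gives, before $\zeta$,
$$\begin{aligned}\|W'\|_q&\le\kappa_1S+\ell^{4q}(N+Y)+(W-S)-2\ell^{4q}Y+2\ell^{4q}\tau\|B\|_q\\&\le\Big(1-\frac1{2\tau}\Big)W+\ell^{4q}N.\end{aligned}$$
Here the term involving $B$ is $o(S)$, and $\ell^{4q}Y\ge(W-S)/(2\tau)$.

Put $U=W/N^{1+b}$. Using (7),
$$\|U'\|_q\le\Big(1-\frac1{4\tau}\Big)U+2\ell^{4q}N^{-b}\le\max(U,N^{-b/2}).$$
Hence $\mathbb E[(U')^q\mid\mathcal F_t]\le U^q+N^{-bq/2}$. By (8), the expected number of layers before $\zeta$ with exactly $N$ groups is $O(\tau N^{\theta+5b})$. Optional stopping yields
$$\mathbb P(U_\zeta>1)\le n^{-bq}+O(\tau)\sum_{N\ge N_*}N^{\theta+5b-bq/2}=o(1).$$

With probability tending to one, then, no failure occurs. The chain reaches $N<N_*$ by depth $n^{\theta+6b}$ and is sparse until it does. By (7), it passes through $(1+o(1))n^s$ groups for each fixed $s\in(0,1)$.

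It remains to make the polylogarithmic bound independent of $\varepsilon$. The groups do not depend on $b$, so we may apply the argument twice to the same chain. First take $b<\varepsilon/7$, which reaches a polylogarithmic number of groups within $o(n^{\theta+\varepsilon})$ layers. Then use the fixed value $b=\eta/100$. By (8), its threshold $N_*$ is reached after a further polylogarithmic expected number of layers. This proves part 2. ∎

### 5.3 The Last Clusters

Use this last value of $N_*$, and assume $\sigma\ge N_*^{15}$. Once $N<N_*$ we no longer need sparsity, and we stop the chain only if a link exceeds $n^{-50}$.

Join two groups whenever their representatives are within distance $N_*^{-4}$, and take the connected components as blocks. Their diameters sum to less than $1/\ell$. Two representatives in different blocks have logits within $2N_*^{-7}$ of each other with probability $O(N_*^{-3})$. A union bound shows that Lemma 3.5 applies with $\gamma=N_*^{-7}$. Persistence and capture therefore hold with $\Delta_0=N_*^{-8}$.

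Any two rows have the same winner with probability at least $1/N$, by fact (iii) of App. A. With probability $1-O(N_*^{-2})$, in both rows, all representatives at distance at least $N_*^{-10}$ have logits differing by at least $N_*^{-14}$. When both events occur, both attention outputs lie within $2N_*^{-10}$ of the common winner. By (3), with probability at least $1/(2N_*)$,
$$\Delta'\le e^{\lambda_a/4}\Delta+O(N_*^{-10}).$$
A run of $O(\log N_*)$ such steps brings the pair within the range of capture.

So while $N>1$, a union or a stop occurs within $O(\ell)$ layers with probability at least $e^{-O(\log^2N_*)}=n^{-o(1)}$. By persistence, the probability of ever stopping is $o(1)$. With high probability a single group therefore remains after $n^{o(1)}$ further layers, and its diameter stays at most $n^{-49}$. The geometric decay in Lemma 3.5 sends every link length to zero. This proves part 3, with $A=15D$. ∎

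**Conclusion:** For orthonormal inputs at infinite width, with bias-free MLPs and logit scale at least $(\log n)^2$, the ordered phase loses its rank at depth $n^{\theta+o(1)}$ through successive fusions of tokens. The angle exponent decides whether $\theta$ is finite, while the value of $\theta$ depends on the whole orbit of the angle map. We have not proved a matching upper bound for logit scales between $\sqrt{\log n}$ and $(\log n)^2$. Correlated inputs, several heads and quantitative bounds on the width also remain open.

## References

- Agazzi, Bruno, Mosig García, Saviozzi, Romito (2026). Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.
- Andoni, Indyk, Laarhoven, Razenshteyn, Schmidt (2015). Practical and optimal LSH for angular distance. NeurIPS.
- Chen, Dafnis, Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
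- Chen, Lin, Polyanskiy, Rigollet (2025). Critical attention scaling in long-context transformers. Preprint.
- Cowsik, Nebabu, Qi, Ganguli (2024). Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
- Crutchfield, Kaneko (1988). Are attractors relevant to turbulence? *Phys. Rev. Lett.* 60.
- Dong, Cordonnier, Loukas (2021). Attention is not all you need. ICML.
- Fedorov, Sander, Elie, Marion, Laurière (2026). Clustering in deep stochastic transformers. arXiv:2601.21942.
- Gao, Yang, Chen (2026). Clustered attractor manifolds and dynamical condensation in self-attention. arXiv:2608.08922.
- Geshkovski, Koubbi, Polyanskiy, Rigollet (2024). Dynamic metastability in the self-attention model. arXiv:2410.06833.
- Giorlandino, Goldt (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Hron, Bahri, Sohl-Dickstein, Novak (2020). Infinite attention: NNGP and NTK for deep attention networks. ICML.
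- Khot, Kindler, Mossel, O'Donnell (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37.
- Koubbi, Geshkovski, Rigollet (2026). Homogenized transformers. arXiv:2604.01978.
- Leadbetter, Lindgren, Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer.
- Noci, Anagnostidis, Biggio, Orvieto, Singh, Lucchi (2022). Signal propagation in transformers. NeurIPS.
- Politi, Livi, Oppo, Kapral (1993). Unpredictable behaviour in stable systems. *Europhys. Lett.* 22.
- Poole, Lahiri, Raghu, Sohl-Dickstein, Ganguli (2016). Exponential expressivity in deep neural networks through transient chaos. NeurIPS.
- Scardala, Romito, Agazzi, Bruno (2026). Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein (2017). Deep information propagation. ICLR.

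## Appendix A. Gaussian Tools

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

**(i) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015). Let $V_i$ be centered, jointly Gaussian vectors whose block covariance satisfies $\Sigma\preceq\operatorname{diag}(\rho_i\Sigma_{ii})$. For nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(V_i)\le\prod_i\big(\mathbb Ef_i(V_i)^{\rho_i}\big)^{1/\rho_i}.$$
Diagonal dominance gives $C|_R\preceq\operatorname{diag}(m_i)$. So we may take $\rho_i=m_i$, both for the vectors $g_i$ and for the logits of one row.

Suppose all $\rho_i=\rho$, and $J$ counts the occurrences of events $E_i$ determined by $V_i$. Then $\mathbb Ee^{J/\rho}\le e^{2\mathbb EJ/\rho}$, so
$$\mathbb P(J\ge2\mathbb EJ+\rho t)\le e^{-t}.\tag{9}$$

**(ii) Normal comparison** (Leadbetter et al., 1983, Sec. 4.2). For $k$ jointly Gaussian standard variables with correlations $r_{jl}\in[0,1-\eta]$,
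$$\mathbb P(\max_jZ_j\le u)\le\Phi(u)^k+O(1)\sum_{j<l}r_{jl}e^{-u^2/(1+r_{jl})},$$
where the constant depends only on $\eta$.

**(iii) Hermite expansion.** Let $f$ be bounded and vector valued, and let $g,g'$ have correlation $c$. Then $\mathbb Ef(g)\cdot f(g')-|\mathbb Ef|^2$ is a power series in $c$ with nonnegative coefficients and no constant term. In particular, $\mathbb P(g\in E,\ g'\in E)\ge\mathbb P(g\in E)^2$ for $c\ge0$.

## Appendix B. Estimates for Attention

### B.1 Proof of Lemma 3.2

Write $Z_l$ for the logits of one row. Define
$$u_-=\bar\Phi^{-1}(N^{2b-1}),\qquad v=\sqrt{2(1-3b)\log N}.$$
Then $u_--v\gtrsim\sqrt{\log N}$, and sparsity gives
$$S\,e^{-v^2/(2-\eta)}\le N^{-\eta/3}.\tag{10}$$

**(a)** Fix $j\in R$. Let $R_j$ consist of the uncrowded representatives $l$ with $C_{jl}\le N^{-1/4}$. Since $m_j=x_j\cdot\sum_{l\in R}x_l\le\sqrt S$, we have $|R_j|=(1-o(1))N$.

Put $M=\max_{l\in R_j}Z_l$. By (i) and $\sum_{l\in R_j}1/m_l\ge|R_j|^2/S$,
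$$\mathbb P(M<u_-)\le e^{-N^b/2}.\tag{11}$$
Now integrate $\mathbb P(\bar\Phi(M)>y)$. Use (ii) and (10) for $y\le N^{2b-1}$, and (11) for larger $y$. This gives
$$\mathbb E\bar\Phi(M)\le\frac1{|R_j|+1}+O(N^{2b-1-\eta/3})+e^{-N^b/2}=\frac{1+o(1)}N.\tag{12}$$

Let $F(z)=\min(1,e^{\sigma z})$, interpreted as $\mathbf 1_{z\ge0}$ if $\sigma=\infty$. Both $P_j$ and $\mathbf 1_{j\text{ wins}}$ are at most $F(Z_j-M+2/\ell)$. In Regime II, the shift absorbs the group size, which is at most $n$, and the variation of logits within the group.

The variable $\tilde M=\max_{l\in R_j}(Z_l-C_{jl}Z_j)$ is independent of $Z_j$. It is within $N^{-1/5}$ of $M$, except with probability $o(1/N)$. For $1\le t\le3\sqrt{\log N}$,
$$\mathbb EF(Z_j-t)\le\bar\Phi(t)+\frac{\varphi(t)}{\sigma-t}=(1+o(1))\bar\Phi(t).$$
In this range, a shift of $O(1/\ell+N^{-1/5})$ changes $\bar\Phi(t)$ by a factor $1+o(1)$. Now condition on $\tilde M$. Values above the range contribute $o(1/N)$ by monotonicity, and values below it contribute $o(1/N)$ by (11). Thus (12) bounds both $\mathbb EP_j$ and $\mathbb P(j\text{ wins})$ by $(1+o(1))/N$.

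If $\sigma=\infty$, then $|a|=\nu=1$ and we are done. Otherwise let $\omega_l$ be the attention weight of token $l$. Gaussian integration by parts gives
$$\sigma\,\mathbb E[\omega_l(1-a\cdot x_l)]=\mathbb E[\omega_lZ_l].$$
Sum over the group of $j$, and truncate the logits at $3\sqrt\ell$. This yields
$$\mathbb E[P_j(1-|a|)]\le\sigma^{-1}\big(3\sqrt\ell\,\mathbb EP_j+n^{-3}\big)=o(1/N).$$
Since $1/\nu=1+O(1-|a|)$ and $\sum_jP_j=1$, the remaining claims follow.

**(b)** Outside the event in (11), every $j\in R$ satisfies $P_j\le\mathbf 1_{Z_j\ge v}+N^{-10}$. The logits $g\cdot x_j$ and $g'\cdot x_l$ have correlation $cC_{jl}$. The tail bound for their sum gives
$$\mathbb P(g\cdot x_j\ge v,\ g'\cdot x_l\ge v)\le e^{-v^2/(1+cC_{jl})}.\tag{13}$$
Since $a=\sum_jP_jx_j+O(n^{-49})$,
$$\mathbb E\,a(g)\cdot a(g')\le S\,e^{-v^2/(1+c)}+O(1/N)\lesssim N^{-\psi(c)+7b}.\qquad∎$$

### B.2 Proof of Lemma 3.3

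**(a)** By Lemma 3.2(a), the winner is crowded with probability $O(N^{-b/2})$.

For uncrowded $j$, put
$$t_j=\max_{l\in R\setminus\{j\}}\frac{Z_l-C_{jl}Z_j}{1-C_{jl}}.$$
This is independent of $Z_j$. The representative $j$ wins exactly when $Z_j\ge t_j$, and its margin is then at least $\eta(Z_j-t_j)$. The hazard rate $\varphi/\bar\Phi$ is $O(\sqrt\ell)$ below $3\sqrt\ell$. So the probability that $j$ wins with a logit below $3\sqrt\ell$ and a margin below $100/\ell$ is $O(\ell^{-1/2})\mathbb P(j\text{ wins})$. Summing over $j$, and adding the probability $O(n^{-3})$ of a larger logit, proves the first claim.

There are at most $2S$ pairs with $1/2\le C_{jl}\le1-\eta$. The second claim follows from (10), (11) and (13).

**(b)** Call a representative $j$ *light* if $m_j\le N^{2b}$. At most $N^{1-b}$ are not light, so at least $N/2$ are both light and uncrowded. Fix such a $j$, and define $u$ by $\bar\Phi(u)=1/(10N)$. For large $N$ we have $u\le\sqrt{2\log N}$.

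With $\psi=\psi(c)$, the two logits of $j$ can be written as $(V_1\pm\sqrt\psi\,V_2)/\sqrt{1+\psi}$, where $V_1,V_2$ are independent standard normals. Restricting to $|V_2|\le1$ shows that both exceed $u$ with probability
$$\gtrsim\bar\Phi\big(u\sqrt{1+\psi}+\sqrt\psi\big)\gtrsim N^{-1-\psi}e^{-3\sqrt{\psi\log N}}.$$

Condition on these two logits. In either row, the residuals $Z_l-C_{jl}Z_j$ are independent of both. The conditional probability that $Z_l>Z_j-100/\ell$ is therefore at most
$$\bar\Phi\big(u\sqrt{\psi(C_{jl})}-O(1/\ell)\big).$$
This is at most $(1+o(1))/(10N)$ when $C_{jl}\le(\log N)^{-2}$. There are at most $N^{2b}\log^2N$ other representatives $l\ne j$, each contributing at most $N^{-\eta/2+o(1)}$. So both rows lock on $j$ with conditional probability at least $3/4$. These events are disjoint for different $j$, and summing them proves (b).

**(c)** By (a), (iii) and Cauchy–Schwarz, any two rows lock on a common key with probability at least $(1-o(1))/N$. The expected number of such pairs of light representatives is thus $\gtrsim N$. By (9) with $\rho=N^{2b}$ and Lemma 3.2(a), no key receives more than $2N^{3b}$ light rows, except with probability $Ne^{-N^b}$. Dividing proves (c). ∎

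## Appendix C. Estimates for a Full Layer

### C.1 Proof of Lemma 3.4

**(a)** Put $f=a/\nu$. By (5),
$$S'\le\kappa\Big|\sum_{i\in R}y_i\Big|^2+N+Y,\qquad\Big|\sum_{i\in R}y_i\Big|^2=\sum_{i,k\in R}\frac{(1-w)C_{ik}}{\nu_i\nu_k}+w\Big|\sum_{i\in R}f(g_i)\Big|^2.\tag{14}$$
The double sum lies between $(1-w)S$ and $S$. By Lemma 3.2(a) its mean is $(1-w+o(1))S$, and hence so is its $L^q$ norm.

Write $\sum_if(g_i)=N\mathbb Ef+\xi$. Lemma 3.2(a) and the nonnegativity of the cosines give
$$|N\mathbb Ef|^2\le(1+o(1))S.$$

Let $h$ be the power series associated with $f$ in (iii). For $c\le1-\eta$, convexity and Lemma 3.2(b) give $h(c)\le c\,h(1-\eta)/(1-\eta)\lesssim cN^{-\eta/3}$. Therefore
$$\mathbb E|\xi|^2=\sum_{i,k\in R}h(C_{ik})\lesssim N+Y+N^{-\eta/3}S.\tag{15}$$

We also need a tail bound. Let $z$ be an independent standard Gaussian vector. Given $\xi$, with probability at least $1/4$ we have both $z\cdot\xi\ge|\xi|/2$ and $\max_l|z\cdot x_l|\le2\sqrt\ell$. For any fixed $z$ with the second property, (i) with $\rho_i=m_i$ and Hoeffding's lemma give
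$$\mathbb Ee^{t\,z\cdot\xi}\le e^{2t^2\ell S/(1-w)}.$$
It follows that $\mathbb P(|\xi|>t)\le4e^{-(1-w)t^2/(32\ell S)}$, and so $\||\xi|^2\|_{2q}\lesssim\ell S$.

Interpolation between $L^1$ and $L^{2q}$, followed by the weighted arithmetic-geometric mean inequality, yields
$$\||\xi|^2\|_q\le\ell^{4q-4}\,\mathbb E|\xi|^2+\ell^{-2}\||\xi|^2\|_{2q}\lesssim\ell^{4q-4}(N+Y)+S/\ell,$$
where the last step uses (15). Finally, substitute
$$|N\mathbb Ef+\xi|^2\le(1+\ell^{-1/2})|N\mathbb Ef|^2+(1+\ell^{1/2})|\xi|^2$$
into (14). This gives $\|S'\|_q\le(\kappa+o(1))S+\ell^{4q}(N+Y)$.

**(b)** By (2) and (6), a newly close pair had cosine in $[1/2,1-\eta]$ and had a hit. Call pairs with cosine in this interval *edges*. There are at most $2S$ ordered edges. Thus $B\le2S$ and $\mathbb EB\lesssim N^{-\eta/3}S$, which gives the moment bound.

To count the representatives involved, first set aside the at most $N^{1-b}$ that are not light. Next, at most $N^{1-3b}$ representatives $j$ have $m_j>N^{4b}$. If such a $j$ has edges to $r$ light representatives $i$, then
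$$r/2\le\Big|\sum_ix_i\Big|\le\sqrt{rN^{2b}},$$
so $r\le4N^{2b}$. Set aside these neighbors too, at most $4N^{1-b}$ in total.

Every edge at a remaining representative has both endpoints in $\{j:m_j\le N^{4b}\}$. Within this set, degrees are at most $2N^{4b}$. Associate the Gaussian vector $(g_i,g_k)$ with each edge in the set. The joint covariance of these vectors has nonnegative entries and row sums at most $2N^{8b}$, and each diagonal block is at least $\eta I$. So (9) applies with $\rho=2N^{8b}/\eta$. With probability at least $1-e^{-N^b}$, the number of these edges with a hit is $O(N^{1+b-\eta/3}+N^{9b})=O(N^{1-b})$. ∎

### C.2 Proof of Lemma 3.5

For a set $I$ of tokens, let $a^I$ be attention restricted to $I$. For finite $\sigma$, its Jacobian is $\sigma$ times a covariance matrix, so its Frobenius norm is at most its trace.

Join $g_i$ to $g_k$ by a path $g\cos t+\tilde g\sin t$, where $g,\tilde g$ are independent standard Gaussian vectors. The angle traversed is at most $2\Delta$. At each point, the position and velocity are independent standard Gaussian vectors. Integration by parts then gives
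$$\mathbb E|a^I(g_i)-a^I(g_k)|\le2\Delta\,\mathbb E\operatorname{tr}Da^I=2\Delta\,\mathbb E[g\cdot a^I(g)]\le3\Delta\sqrt\ell\,\operatorname{diam}I.\tag{16}$$
The last step is the usual bound on a Gaussian maximum. The estimate passes to $\sigma=\infty$ by bounded convergence.

Let $E$ be the event that row $i$ has the assumed gap and that $\max_l|Z_{il}-Z_{kl}|\le\Delta\ell$. Then $\mathbb P(E^c)=O(\ell^{-1/2})$.

On $E$, let $I$ be the winning block. Along the straight segment from $g_i$ to $g_k$ the gap remains at least $\gamma/2$. The total weight $\epsilon$ outside $I$ is therefore at most $ne^{-\sigma\gamma/2}$. The difference $a-a^I=\epsilon(a^{I^c}-a^I)$ changes along the segment by
$$O(\sigma ne^{-\sigma\gamma/2}\Delta\ell)=o(\Delta),$$
and it vanishes if $\sigma=\infty$ or if there is only one block.

Summing (16) over the blocks gives $\mathbb E[|a_i-a_k|;E]=o(\Delta)$. Also $\nu_i,\nu_k=1-o(1)$ on $E$. By (3) and Jensen's inequality,
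$$\mathbb E[(\Delta'/\Delta)^{1/4};E]\le e^{\lambda_a/8}+o(1).$$

Applying (16) to the set of all tokens gives $\mathbb E[\Delta'/\Delta]\lesssim\sqrt\ell$. Hölder's inequality then bounds the remaining contribution:
$$\mathbb E[(\Delta'/\Delta)^{1/4};E^c]\lesssim\ell^{1/8}\,\ell^{-3/8}=o(1).\qquad∎$$
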